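# A Short Proof of Greenbaum's Theorem on Perturbed Lanczos and Conjugate-Gradient Recurrences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greenbaum proved that the tridiagonal matrix produced by $J$ steps of a perturbed Lanczos recurrence for a symmetric matrix $A$ is also produced by an exact recurrence for a larger matrix, whose eigenvalues lie in small intervals about those of $A$. A direct proof is given here. It consists of subtracting one explicit banded matrix from another and applying the triangle inequality $J$ times, and it needs no analysis of the loss of orthogonality. If the vectors have unit length and the local errors are at most $\epsilon\|A\|$, the intervals have radius $10J\epsilon\|A\|$. For this class of recurrences the radius is best possible up to the constant. A further short argument recovers Greenbaum's companion results on the weights carried by separated groups of eigenvalues and, when the smallest eigenvalue of $A$ exceeds the radius, on the conjugate-gradient error.

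## 1. INTRODUCTION

In exact arithmetic the Lanczos algorithm builds orthonormal vectors by a three-term recurrence. Small errors in the recurrence can destroy this orthogonality and change the later coefficients completely. Greenbaum [2, Theorem 1′] showed that the coefficients nevertheless belong to an exact recurrence for a larger matrix, all of whose eigenvalues are near eigenvalues of the given matrix. Her proof rests on Paige's theory of converged and unconverged Ritz vectors [6]. For perturbations of relative size $\epsilon$ it gives intervals proportional to $\epsilon^{1/2}$ or $\epsilon^{1/4}$. She asked for a more direct proof and for smaller intervals.

The simplest earlier proof known to us is that of Chen [1], which builds on work of Paige [7, 8]. Chen takes the larger matrix to be a perturbation of $J+1$ copies of $A$, where $J$ is the number of steps, and bounds the perturbation by $\epsilon\|A\|$ times a polynomial in $J$. Knyazev [4, Proposition 3.2] gives an explicit bound of order $J^3\epsilon\|A\|$ for this construction. These arguments, like Greenbaum's, depend on an estimate involving the inner products of all the computed vectors.

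It is shown here that no such estimate is needed. To each step of the recurrence we attach a chain of linked copies of $A$. Apart from the local errors, each chain is the preceding one with a single row and column removed, and these contain the Lanczos coefficients of that step. Restoring the rows and columns one at a time proves the theorem, in Chen's form, with radius $10J\epsilon\|A\|$. There is no restriction on $J$, on $\epsilon$, or on the spacing of the eigenvalues.

Section 2 describes the recurrences, and Section 3 gives an example in which the radius must grow linearly with $J$. The theorems are stated in Section 4, and the earlier proofs are reviewed in Section 5. Section 6 contains the whole proof of the main theorem. Section 7 treats the components of the Lanczos vectors and the conjugate-gradient (CG) error.

Throughout, $A$ is a real symmetric $N$-by-$N$ matrix with eigenvalues $\lambda_1\le\cdots\le\lambda_N$. Superscripts number vectors, and subscripts number scalars and matrices. The norm $\|\cdot\|$ is the Euclidean norm or the operator norm it induces, and $\|e\|_A^2=e^TAe$. Blank entries of a matrix are zero.

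## 2. THE RECURRENCES, EXACT AND PERTURBED

A *perturbed Lanczos recurrence* of length $J$ consists of unit vectors $q^1,\dots,q^{J+1}$ and real coefficients such that, for $j=1,\dots,J$,

$$Aq^j=\beta_{j-1}q^{j-1}+\alpha_jq^j+\beta_jq^{j+1}+f^j, \tag{2.1}$$

$$\|f^j\|\le\eta,\qquad |\beta_j\langle q^j,q^{j+1}\rangle|\le\eta,\qquad \eta\equiv\epsilon\|A\|. \tag{2.2}$$

Here $\beta_0=0$, $q^0=0$, $\beta_1,\dots,\beta_{J-1}>0$, and $\beta_J\ge0$. If $\beta_J=0$, any unit vector serves as $q^{J+1}$. The symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_J$ and off-diagonal $\beta_1,\dots,\beta_{J-1}$ is denoted by $T_J$.

Greenbaum's recurrence [2, recurrence (3)] is a special case. She assumes the first bound in (2.2) and sets $\alpha_j=\langle Aq^j-\beta_{j-1}q^{j-1},q^j\rangle$. The inner product of (2.1) with $q^j$ then gives $\beta_j\langle q^j,q^{j+1}\rangle=-\langle f^j,q^j\rangle$, and the second bound follows. As in [2], the local bounds are our hypotheses. Their derivation for finite-precision computations can be found in [1, Theorem 3.2 and Lemma 5.1].

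The recurrence is *exact* if the vectors are orthonormal and every $f^j$ is zero. In that case $T_J$ is the matrix that the exact Lanczos algorithm generates from $q^1$. We use two facts about exact recurrences. First, an orthogonal change of coordinates preserves the coefficients. Second, a step can be added at the beginning by bordering. If $v^1,v^2,\dots$ form an exact recurrence for $X$, then multiplication shows that

$$\begin{pmatrix}1\\0\end{pmatrix},\ \begin{pmatrix}0\\v^1\end{pmatrix},\ \begin{pmatrix}0\\v^2\end{pmatrix},\ \dots\quad\text{form an exact recurrence for}\quad\begin{bmatrix}\alpha&\beta (v^1)^T\\ \beta v^1&X\end{bmatrix}. \tag{2.3}$$

Its coefficients are $\alpha,\beta$, followed by the old ones.

Now let a CG computation produce nonzero updated residuals $r^0,\dots,r^J$ and positive step lengths $\omega_0,\dots,\omega_{J-1}$. Put

$$q^{k+1}=\frac{(-1)^kr^k}{\|r^k\|},\qquad \alpha_k=\frac1{\omega_{k-1}}+\frac{\|r^{k-1}\|^2}{\omega_{k-2}\|r^{k-2}\|^2},\qquad \beta_k=\frac{\|r^k\|}{\omega_{k-1}\|r^{k-1}\|}, \tag{2.4}$$

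omitting terms with a negative index. For exact CG these quantities form an exact Lanczos recurrence. Following [2, (4.8)–(4.9)], we speak of a *perturbed CG recurrence* when they satisfy (2.1)–(2.2). In either case, eliminating the step lengths gives

$$\frac{\beta_k}{\|r^k\|}=\frac{\alpha_k}{\|r^{k-1}\|}-\frac{\beta_{k-1}}{\|r^{k-2}\|}. \tag{2.5}$$

Hence $\|r^0\|$ and the Lanczos coefficients determine all the residual norms.

## 3. A PERTURBED RECURRENCE FOR WHICH THE INTERVALS MUST GROW LINEARLY

Let $\epsilon>0$, and take

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad q^1=\begin{pmatrix}1\\0\end{pmatrix},\qquad q^2=\begin{pmatrix}0\\1\end{pmatrix},\qquad q^{j+2}=-q^j\quad(j\ge1).$$

Set $\alpha_j=0$, with $\beta_j=1+j\epsilon$ for odd $j$ and $\beta_j=j\epsilon$ for even $j$. Consecutive vectors are orthogonal, and $Aq^j=(-1)^{j+1}q^{j+1}$. Thus (2.1) holds with

$$f^j=\big[(-1)^{j+1}+\beta_{j-1}-\beta_j\big]q^{j+1}=-\epsilon q^{j+1}.$$

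Both (2.2) and Greenbaum's formula for $\alpha_j$ are satisfied.

For even $J$, the matrix $T_J$ contains the entry $\beta_{J-1}=1+(J-1)\epsilon$. A symmetric matrix that generates $T_J$ exactly must have norm at least this large. It therefore has an eigenvalue at distance at least

$$(J-1)\epsilon\|A\| \tag{3.1}$$

from both eigenvalues $\pm1$ of $A$.

## 4. MAIN THEOREMS AND IDEA OF THE PROOF

Let $\hat A=\operatorname{diag}(A,\dots,A)$, with $J+1$ blocks, and let

$$\delta=10J\epsilon\|A\|.$$

**THEOREM 1.** *For any perturbed Lanczos recurrence (2.1)–(2.2), there are a symmetric matrix $\bar A$ with*

$$\|\bar A-\hat A\|\le\delta$$

*and an exact recurrence $\bar q^1,\dots,\bar q^{J+1}$ for $\bar A$ that has the same coefficients and starts from $\bar q^1=(q^1,0,\dots,0)$. In particular, the exact Lanczos algorithm generates $T_J$ from a matrix whose eigenvalues all lie within $\delta$ of eigenvalues of $A$.*

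This contains Theorem 1′ of [2]. The radius there is $\epsilon^{1/2}\|A\|$ or $\epsilon^{1/4}\|A\|$, multiplied by powers of $J$ and by $(N+m)^3$, where $J\le N+m\le N+J$. By (3.1), only the constant in $\delta$ can be improved.

The next two theorems concern the matrix and vectors constructed in the proof of Theorem 1. They correspond to (8.21) and Theorem 3′ of [2].

**THEOREM 2.** *Consider an interval whose endpoints are at distance at least $\rho>0$ from every eigenvalue of $A$, where $\rho\ge2\delta$. Let $\Pi$ and $\bar\Pi$ be the spectral projectors of $A$ and $\bar A$ for this interval. Then*

$$\Big|\,\|\Pi q^k\|^2-\|\bar\Pi\bar q^k\|^2\Big|\le\frac{12\delta}{\rho},\qquad k=1,\dots,J+1.$$

**THEOREM 3.** *Let $r^0,\dots,r^J$ come from a perturbed CG recurrence. Assume $\lambda_1>\delta$, and put $t=\delta/\lambda_1$. Let $\bar r^k$ be the residuals of exact CG for $\bar A$, with $\bar r^0=(r^0,0,\dots,0)$. Define $e^k=A^{-1}r^k$ and $\bar e^k=\bar A^{-1}\bar r^k$. Then, for $k=0,\dots,J$,*

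$$\|\bar r^k\|=\|r^k\|,\qquad (1-t)^3\le\frac{\|\bar e^k\|_{\bar A}^2}{\|e^k\|_A^2}\le(1-t)^{-3}. \tag{4.1}$$

*Consequently, with $S=\bigcup_i[\lambda_i-\delta,\lambda_i+\delta]$,*

$$\frac{\|e^k\|_A}{\|e^0\|_A}\le(1-t)^{-3}\min_{\substack{\deg p\le k\\p(0)=1}}\ \max_{\xi\in S}|p(\xi)|. \tag{4.2}$$

As in [2], the error $e^k$ is defined from the updated residual. Greenbaum scales $\bar r^0$ so that the two initial error norms agree. With that scaling, (4.1) places $\|\bar e^k\|_{\bar A}/\|e^k\|_A$ between $(1-t)^3$ and $(1-t)^{-3}$.

The idea behind Theorem 1 is easiest to see at a step $j$ with no local error. In an orthonormal basis beginning with $q^j$, equation (2.1) then says that

$$A=\begin{bmatrix}\alpha_j&(g+h)^T\\g+h&C\end{bmatrix},$$

where $g$ represents $\beta_{j-1}q^{j-1}$ and $h$ represents $\beta_jq^{j+1}$. So $\alpha_j$ is joined to $C$ by two links, $g$ and $h$. Unroll this loop into a chain:

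$$\alpha_j\ \overset{h}{\longleftrightarrow}\ C\ \overset{g}{\longleftrightarrow}\ \alpha_j\ \overset{h}{\longleftrightarrow}\ C\ \overset{g}{\longleftrightarrow}\ \alpha_j\ \overset{h}{\longleftrightarrow}\ \cdots$$

Grouped into pairs $(\alpha_j,C)$, the chain consists of copies of $A$ in which the link between $q^{j-1}$ and $q^j$ has been redirected to join neighboring copies. Call this matrix $M_{j-1}$. Now remove the first $\alpha_j$ and group what remains into pairs $(C,\alpha_j)$. These are again copies of $A$, but the redirected link is the one between $q^j$ and $q^{j+1}$. This is $M_j$.

Thus $M_{j-1}$ is $M_j$ with a border, as in (2.3). Since $\beta_0=0$, the matrix $M_0$ consists of unlinked copies of $A$. It remains only to write down the error in this picture.

## 5. EARLIER PROOFS

Nothing in this section is used in the proofs that follow.

Greenbaum continues the given recurrence until it terminates, orthogonalizing the new vectors against each other and against the unconverged Ritz vectors. To bound the additional perturbations she classifies Ritz values by separation and convergence. Another theorem of Paige then locates the eigenvalues of the final tridiagonal matrix.

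Once the local bounds (2.2) are available, Chen's proof [1, Sections 3.2 and 5] has four stages (see also [4]). Write $Q=(q^1,\dots,q^{J+1})$, and let $R$ be the strictly upper triangular part of $Q^TQ$.

1. Paige's estimate is derived, showing that $R$ nearly commutes with the tridiagonal matrix.
2. With $\Gamma=(I+R)^{-1}$, the blocks $Q\Gamma(I-\Gamma)^n$, $n=0,\dots,J$, are stacked, and the resulting columns are shown to be orthonormal.
3. The commutator estimate is carried through $\Gamma$ and the powers of $I-\Gamma$, to bound the residual of the stacked vectors.
4. A symmetric correction is constructed that removes this residual.

The proof below has none of these stages. Orthogonality, symmetry, and exactness hold automatically, because the matrix is built by bordering. The only estimate is Lemma 1, which involves three consecutive vectors.

The form of Theorem 1, with $J+1$ copies of $A$, is due to Chen, and our vectors $\bar q^k$ turn out to be his (Section 8). Orthogonalizing unit vectors by adjoining coordinates is the device of Paige [7, 8]. Infinitely many copies of $A$, and the shift between them, appear in Knyazev [5]. The new ingredient is the sequence of intermediate matrices $M_j$.

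## 6. PROOF THAT THE PERTURBED COEFFICIENTS ARE EXACT FOR A NEARBY LARGER MATRIX

Let $H$ be the space of square-summable sequences $y=(y^1,y^2,\dots)$ of $N$-vectors, and let $x^j=(q^j,0,0,\dots)$. For $j=0,\dots,J$ define the bounded symmetric operator

$$M_j=\begin{bmatrix}A-K_j-K_j^T&K_j^T&\\K_j&A-K_j-K_j^T&\ddots\\&\ddots&\ddots\end{bmatrix},\qquad K_j=\beta_jq^{j+1}(q^j)^T.$$

In particular, $M_0=\operatorname{diag}(A,A,\dots)$. For $j\ge1$ and an operator $X$ on $H$, write

$$B_j(X)=\begin{bmatrix}\alpha_j&\beta_j(x^{j+1})^T\\\beta_jx^{j+1}&X\end{bmatrix}$$

for the bordered operator on $\mathbb R\oplus H$. Finally, split each block of $y$ as $y^n=s_nq^j+u^n$ with $u^n\perp q^j$, and define

$$Z_j(s_0;y)=(s_0q^j+u^1,\ s_1q^j+u^2,\ s_2q^j+u^3,\ \dots).$$

This map only regroups coordinates, so it is an orthogonal map of $\mathbb R\oplus H$ onto $H$. It sends $(1;0)$ to $x^j$.

**LEMMA 1.** *For $j=1,\dots,J$,*

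$$\|M_{j-1}-Z_jB_j(M_j)Z_j^T\|\le10\eta.$$

*Proof.* In an orthonormal basis of $\mathbb R^N$ beginning with $q^j$, separate the first coordinate from the others:

$$A=\begin{bmatrix}\gamma&w^T\\w&C\end{bmatrix},\quad \beta_{j-1}q^{j-1}=\begin{pmatrix}a\\g\end{pmatrix},\quad \beta_jq^{j+1}=\begin{pmatrix}b\\h\end{pmatrix},\quad f^j=\begin{pmatrix}c\\\phi\end{pmatrix}. \tag{6.1}$$

By (2.2), each of $|a|$, $|b|$, $|c|$, and $\|\phi\|$ is at most $\eta$. From (2.1) and the definition of $K_j$,

$$\gamma=\alpha_j+a+b+c,\quad w=g+h+\phi,\quad K_{j-1}=\begin{bmatrix}a&g^T\\0&0\end{bmatrix},\quad K_j=\begin{bmatrix}b&0\\h&0\end{bmatrix}. \tag{6.2}$$

Using this basis in every block gives

$$M_{j-1}=\begin{bmatrix}
\gamma-2a&(w-g)^T&a&&\\
w-g&C&g&&\\
a&g^T&\gamma-2a&(w-g)^T&a\\
&&w-g&C&g\\
&&a&g^T&\ddots
\end{bmatrix}.$$

The matrix $Z_jB_j(M_j)Z_j^T$ is $B_j(M_j)$ with its coordinates listed in the order $s_0,u^1,s_1,u^2,\dots$:

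$$Z_jB_j(M_j)Z_j^T=\begin{bmatrix}
\alpha_j&h^T&b&&\\
h&C&w-h&&\\
b&(w-h)^T&\gamma-2b&h^T&b\\
&&h&C&w-h\\
&&b&(w-h)^T&\ddots
\end{bmatrix}.$$

In both matrices the third and fourth rows repeat, moving two places to the right each time. By (6.2), with $\theta=a-b$, the difference is

$$\begin{bmatrix}
c-\theta&\phi^T&\theta&&\\
\phi&0&-\phi&&\\
\theta&-\phi^T&-2\theta&\phi^T&\theta\\
&&\phi&0&-\phi\\
&&\theta&-\phi^T&\ddots
\end{bmatrix}.$$

The norm of a symmetric block matrix is at most the largest sum of the block norms in a row. Since $|\theta|\le2\eta$, every such sum is at most $10\eta$. ∎

*Proof of Theorem 1.* Define

$$X_J=M_J,\qquad X_{j-1}=Z_jB_j(X_j)Z_j^T,\quad j=J,\dots,1.$$

Since $B_j(X_j)-B_j(M_j)=\operatorname{diag}(0,X_j-M_j)$, Lemma 1 gives

$$\|X_{j-1}-M_{j-1}\|\le\|X_j-M_j\|+10\eta.$$

Therefore $\|X_0-M_0\|\le\delta$.

The single vector $x^{J+1}$ is an exact recurrence of length zero for $X_J$. If $X_j$ has an exact recurrence starting from $x^{j+1}$, then by (2.3), $X_{j-1}$ has one starting from $Z_j(1;0)=x^j$, with $\alpha_j,\beta_j$ placed before the old coefficients. By induction, $X_0$ has an exact recurrence with coefficients $\alpha_1,\beta_1,\dots,\alpha_J,\beta_J$. Its vectors are

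$$\bar q^k=U_1\cdots U_{k-1}x^k,\quad k=1,\dots,J+1,\qquad\text{where } U_jy\equiv Z_j(0;y). \tag{6.3}$$

Each $U_j$ moves entries forward by at most one block, so these vectors vanish beyond block $J+1$. They therefore satisfy the same recurrence for the leading principal submatrix $\bar A$ of $X_0$ formed from the first $J+1$ blocks. Finally, $\|\bar A-\hat A\|\le\|X_0-M_0\|\le\delta$, and the statement about eigenvalues follows from Weyl's inequality. ∎

## 7. PROOF THAT THE PERTURBED AND EXACT VECTORS CARRY NEARLY THE SAME WEIGHTS

Identify a finite sequence $y$ with the polynomial $y(z)=\sum_ny^nz^{n-1}$ on the circle $|z|=1$. The map $U_j$ becomes multiplication by the unitary matrix

$$U_j(z)=I+(z-1)q^j(q^j)^T,$$

known as an elementary Blaschke–Potapov factor. Fix $k\in\{1,\dots,J+1\}$. Then (6.3) reads

$$\bar q^k(z)=W(z)q^k,\qquad W(z)=U_1(z)\cdots U_{k-1}(z). \tag{7.1}$$

Define also the $N$-by-$N$ Hermitian matrices

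$$M_j(z)=A+(z-1)K_j+(z^{-1}-1)K_j^T.$$

Let $\|\cdot\|_*$ denote the sum of the singular values.

**LEMMA 2.** *For $|z|=1$, the matrix $Y=W(z)^*AW(z)-M_{k-1}(z)$ satisfies $\|Y\|_*\le\delta$.*

*Proof.* In the basis of (6.1) we have $U_j(z)=\operatorname{diag}(z,I)$, and (6.2) gives

$$U_j(z)^*M_{j-1}(z)U_j(z)-M_j(z)=\begin{bmatrix}(z+z^{-1}-2)\theta&(z^{-1}-1)\phi^T\\(z-1)\phi&0\end{bmatrix}.$$

The singular values of this matrix sum to

$$\big(|z-1|^4\theta^2+4|z-1|^2\|\phi\|^2\big)^{1/2}\le\sqrt{80}\,\eta\le10\eta.$$

Since $M_0(z)=A$ and $\|\cdot\|_*$ is unitarily invariant, the result follows by adding these bounds for $j=1,\dots,k-1$. ∎

**LEMMA 3.** *Let $\zeta$ be a complex number at distance $d>\delta$ from the spectrum of $A$, and put*

$$G=(q^k)^T(A-\zeta I)^{-1}q^k,\qquad \bar G=(\bar q^k)^T(\bar A-\zeta I)^{-1}\bar q^k,\qquad t=\delta/d.$$

*Then*

$$|\bar G-G|\le\frac{3\delta}{(d-\delta)^2}. \tag{7.2}$$

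*If, in addition, $A$ is positive definite and $\zeta=0$, then*

$$(1-t)^3\le\bar G/G\le(1-t)^{-3}. \tag{7.3}$$

*Proof.* We pass from $G$ to $\bar G$ through three intermediate quantities:

$$\begin{aligned}
G_1(z)&=(q^k)^T(M_{k-1}(z)-\zeta I)^{-1}q^k,\\
G_2(z)&=(q^k)^T(W^*AW-\zeta I)^{-1}q^k,\\
G_3&=(\bar q^k)^T(\hat A-\zeta I)^{-1}\bar q^k.
\end{aligned}$$

By (7.1) and Parseval's identity, $G_3$ is the mean of $G_2(z)$ over the circle. By Lemma 2 and Theorem 1, all the inverses involved have norm at most $1/(d-\delta)$. The resolvent identity therefore gives

$$|G_1-G_2|\le\frac{\delta}{(d-\delta)^2},\qquad |G_3-\bar G|\le\frac{\delta}{(d-\delta)^2}. \tag{7.4}$$

It remains to compare $G$ with $G_1$. In an orthonormal basis beginning with $q^k$, the matrices $A$ and $M_{k-1}(z)$ differ only in the first row and column. Their $(1,1)$ cofactors after subtracting $\zeta I$ are thus equal, and Cramer's rule gives $G=DG_1$, where

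$$D=\frac{\det(M_{k-1}(z)-\zeta I)}{\det(A-\zeta I)}=\det\big(I-(W^*AW-\zeta I)^{-1}Y\big).$$

Let $\mu_i$ be the eigenvalues of $(W^*AW-\zeta I)^{-1}Y$. Then $D=\prod_i(1-\mu_i)$ and $\sum_i|\mu_i|\le\|Y\|_*/d\le t<1$. Hence

$$|D-1|\le \exp(t)-1\le\frac t{1-t},\qquad 1-t\le|D|\le\frac1{1-t}. \tag{7.5}$$

Since $|G_1|\le1/(d-\delta)$, it follows that $|G-G_1|\le\delta/(d-\delta)^2$. Combining this with (7.4) and averaging over $z$ proves (7.2).

Now let $A$ be positive definite and $\zeta=0$. Then $d=\lambda_1$, and all five quantities are positive. If a Hermitian matrix $X\succeq\lambda_1I$ is given a Hermitian perturbation of norm at most $\delta$, the result lies between $(1-t)X$ and $(1+t)X$. Inverting these inequalities shows that $G_2/G_1$ and $\bar G/G_3$ lie in $[1-t,(1-t)^{-1}]$. By (7.5), so does $G_1/G$. Multiplying and averaging over $z$ proves (7.3). ∎

*Proof of Theorem 2.* Integrate $(\bar G-G)/(2\pi i)$ with respect to $\zeta$ around a rectangle whose vertical sides pass through the endpoints of the interval. Up to sign, the result is $\|\bar\Pi\bar q^k\|^2-\|\Pi q^k\|^2$. By (7.2), the contributions of the horizontal sides tend to zero as those sides move off to infinity.

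At height $s$ on a vertical side, $d^2\ge\rho^2+s^2$ and $d-\delta\ge d/2$. So each of the two vertical sides contributes at most

$$\frac1{2\pi}\int_{-\infty}^{\infty}\frac{12\delta}{\rho^2+s^2}\,ds=\frac{6\delta}\rho.\qquad∎$$

*Proof of Theorem 3.* The matrix $\bar A$ is positive definite, and $\bar r^0=\|r^0\|\bar q^1$. By Theorem 1, the two CG recurrences have the same Lanczos coefficients. Hence (2.5) gives $\|\bar r^k\|=\|r^k\|$, and (2.4) gives

$$\|e^k\|_A^2=\|r^k\|^2(q^{k+1})^TA^{-1}q^{k+1},\qquad \|\bar e^k\|_{\bar A}^2=\|r^k\|^2(\bar q^{k+1})^T\bar A^{-1}\bar q^{k+1}.$$

Thus (4.1) follows from (7.3).

The eigenvalues of $\bar A$ lie in $S$. The minimization property of exact CG therefore gives $\|\bar e^k\|_{\bar A}\le\max_S|p|\,\|\bar e^0\|_{\bar A}$ for every polynomial $p$ of degree at most $k$ with $p(0)=1$. Applying (4.1) at steps $k$ and $0$ yields (4.2). ∎

## 8. CONCLUSIONS AND REMARKS

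Greenbaum's theorem follows from a comparison made one step at a time, and the local errors do no more than add. The example of Section 3 shows that linear growth can occur. Its perturbations are chosen deliberately, so it does not show that actual rounding errors accumulate at this rate.

To see the connection with [1], expand the product in (7.1) as a telescoping sum:

$$\bar q^k(z)=q^k+(z-1)\sum_{i<k}\langle q^i,q^k\rangle\,\bar q^i(z).$$

In the notation of Section 5, these polynomials are the columns of

$$Q\big(I+(1-z)R\big)^{-1}=\sum_{n=0}^Jz^n\,Q\Gamma(I-\Gamma)^n.$$

They are therefore Chen's stacked vectors. Theorem 1 shows that their residual matrix with respect to $\hat A$ has norm at most $10J\epsilon\|A\|$.

Theorem 1′ of [2] does not specify the order of the larger matrix. Greenbaum's construction, however, has order at most $N+m$, where $m\le J$ depends on the Ritz vectors, while $\bar A$ has order $(J+1)N$. The bound $N+J$ can be recovered by the classical Markov–Krein argument for principal representations of moments (see [3]).

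**COROLLARY.** *Under (2.1)–(2.2), the exact Lanczos algorithm generates $T_J$ from a diagonal matrix of order at most $N+J$ with entries in $S=\bigcup_i[\lambda_i-\delta,\lambda_i+\delta]$.*

*Proof.* The matrix generated in $J$ steps from $\operatorname{diag}(\xi_l)$ and the unit vector $(\sqrt{w_l})$ is determined by the moments $\sum_lw_l\xi_l^{\,n}$, $0\le n\le2J-1$. By Theorem 1, the moments belonging to $T_J$ are attained by $(J+1)N$ points of $S$ with nonnegative weights. The set of all such choices is compact. Take one that minimizes the moment of degree $2J$, merge equal points, and discard points of zero weight.

Suppose $n_0$ of the remaining points lie on the boundary of $S$ and $n_1$ in its interior. Consider the Jacobian of the moments of degrees $0,\dots,2J$ with respect to the weights and the interior points. A dependence among its rows gives a nonzero polynomial of degree at most $2J$ that vanishes at all the points, and doubly at the interior ones.

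If $n_0+2n_1>2J$, no such polynomial exists. The implicit function theorem then lets us lower the last moment while keeping the others fixed, which contradicts minimality. Hence $n_0+2n_1\le2J$. Since $n_0\le2N$, it follows that $n_0+n_1\le N+J$. ∎

The corollary preserves $T_J$ and the location of the eigenvalues. Theorems 2 and 3 are asserted only for the matrix $\bar A$ of Section 6.
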